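# When a deterministic fluid solver cannot be told apart from its perturbation ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model trained on one run of a deterministic fluid solver per input can reproduce the ensemble obtained by perturbing that input. Molinaro et al. explained this by postulating that trained networks are insensitive to small perturbations. We remove the postulate in two settings.

In the first, the Navier–Stokes equations on the torus have Gaussian initial data with a power-law spectrum. The force contains a small, time-dependent Gaussian component that is drawn once, shared by all runs and hidden from the learner. We prove that a training set with exact inputs and exponentially small label noise is close in total variation to one computed from independently perturbed inputs. The admissible perturbation is inverse polynomial in the sample size, the time horizon and the inverse viscosity. In three dimensions we also need a bound on the regularity of the solutions. In two dimensions we deduce that, for every learning algorithm, the excess regression loss is the squared distance to the ensemble mean and the excess diffusion loss is the squared distance to the ensemble denoiser, up to a small error.

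For the second setting we construct bounded forces under which a planar flow at fixed viscosity computes an oscillation of frequency $\exp(c\sqrt T)$ in its initial datum by time $T$. With one-parameter inputs, $O(\sqrt T)$ samples determine this map. If learning with errors is hard, no polynomial-time algorithm distinguishes it from its ensemble.

## 1 Introduction

Fluid flows can amplify small errors exponentially fast, so forecasts are made with ensembles. The initial state is perturbed many times and each copy is evolved by a solver. Generative models offer a much cheaper route to the same statistics. A prominent example is the conditional diffusion model GenCFD of Molinaro et al. [1].

Its success is puzzling. The training data come from a deterministic map, and for such data the optimal denoiser simply returns the value of the map. A perfectly trained model would have no spread. The resolution proposed in [1] is an *insensitivity hypothesis*: training can only reach networks with a moderate Lipschitz constant. A formal calculation then replaces the solver by its perturbation ensemble inside the loss. Regression leads to the ensemble mean, and denoising leads to the ensemble itself. The hypothesis is left as a postulate.

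Our aim is to justify this replacement for the Navier–Stokes equations without restricting the architecture or the optimizer. Something must be hidden from the learner, since one that knows the equation exactly can run the solver. We hide a small part of the force and keep it the same in every run. The solver is then a single deterministic map, and one might expect precise data to reveal it.

For inputs with a power-law spectrum this does not happen. The nonlinearity converts one shared uncertainty into what looks like an independent perturbation of every sample (Theorem 1). Both formal identities of [1] follow for all learners (Corollary 2).

For low-dimensional inputs the data can reveal the map, and any obstruction must then be computational. We show that the oscillatory Toy Model #2 of [1] occurs as a Navier–Stokes solution operator at bounded Reynolds number (Theorem 3). This yields a superpolynomial lower bound on the sample size in the first setting and cryptographic hardness in the second (Corollary 4). Proofs are in the Supplementary Information.

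## 2 Problem formulation and setup

**Governing equations.** Let $d\in\{2,3\}$ and $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Let $H$ be the space of mean-zero, divergence-free $L^2$ fields, with norm $\|\cdot\|$ and Sobolev norms $\|\cdot\|_\gamma$. We write $P$ for the Leray projection, $A=-\Delta$ and $B(u,v)=P(u\cdot\nabla v)$, and consider
$$\partial_tu+\nu Au+B(u,u)=f,\qquad u(0)=\bar u,\qquad 0\le t\le T.\tag{1}$$
For $d=3$ we fix any measurable selection of Leray–Hopf solutions.

**Inputs.** Fix $a\ge6$ and put $s=a-d/2-1/4$. The inputs $\bar u_1,\dots,\bar u_N$ are independent with law $\mathcal N(\bar m,c_*A^{-a})$, where $\bar m\in H^a$ and $c_*>0$. They lie in $H^s$ almost surely.

**The frozen force.** All runs use the same force $f=f_0+\zeta$. Here $f_0$ is deterministic, and $\zeta$ is a centered Gaussian element of $C([0,T];H^s)$, independent of the inputs. One large parameter $Q$ measures the size of the problem. We assume $T\ge1$, $\nu\le1$ and
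$$N,\ T,\ \nu^{-1}\le Q,\qquad \|f_0\|_{L^\infty H^s}+\mathbb E\|\zeta\|_{L^\infty H^s}\le Q.\tag{2}$$
We also assume that, for a fixed integer $r$, the Cameron–Martin norm of $\zeta$ satisfies
$$\|g\|_{\rm CM}\le Q\|g\|_{H^r((0,1)\times\mathbb T^d)}\tag{3}$$
for all smooth $H$-valued $g$ with compact support in $0<t<1$.

For an example, let $e_k$ run through the real trigonometric basis of $H$, let $r>s+3$, and take
$$\zeta=\varepsilon\,\mathbf 1_{[0,1]}(t)\sum_{j\ge1}\sum_k(j+|k|)^{-r}\xi_{jk}\sin(\pi jt)\,e_k\tag{4}$$
with independent standard normal $\xi_{jk}$. The amplitude $\varepsilon$ may be as small as $C/Q$.

**Training data.** Let $u_i$ solve (1) with datum $\bar u_i$. Given perturbations $h_i$, let $u_i^h$ solve it with datum $\bar u_i+h_i$. An *observation* is a $Q$-Lipschitz map $\mathcal O:C([1,T];H)\to\mathbb R^m$. It may record many snapshots, and $m$ is unrestricted. The *solver data* and the *ensemble data* are
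$$\mathcal D=\big(\bar u_i,\ \mathcal O(u_i)+\sigma Z_i\big)_{i\le N},\qquad \mathcal D^h=\big(\bar u_i,\ \mathcal O(u_i^h)+\sigma Z_i\big)_{i\le N},$$
with independent standard normal vectors $Z_i$. A *learner* is any measurable, possibly randomized, function of the data. It may use the equation, $f_0$ and the law of $\zeta$.

## 3 Results

**Theorem 1.** *There are $K=K(d,a,r)$ and $Q_0$, the latter depending also on the input law, with the following property. Assume (2) and (3) with $Q\ge Q_0$. Let $\|h_i\|_s\le Q^{-K}$, with $(\bar u_i,h_i)_{i\le N}$ independent of $\zeta$. Let*
$$F:(H^s)^N\times C([1,T];H)^N\to[0,1]$$
*be measurable, and $e^Q$-Lipschitz in its second argument. Then*
$$\big|\mathbb EF(\bar u,u)-\mathbb EF(\bar u,u^h)\big|\le Q^{-1}+\epsilon_d,\tag{5}$$
*where $\epsilon_2=0$ and*
$$\epsilon_3=\sum_{i\le N}\Big[\mathbb P\Big(\int_0^T\|u_i\|_1^4\,dt>Q\Big)+\mathbb P\Big(\int_0^T\|u_i^h\|_1^4\,dt>Q\Big)\Big].$$
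*In particular, for $\sigma\ge e^{-Q/2}$ the laws of $\mathcal D$ and $\mathcal D^h$ are within $Q^{-1}+\epsilon_d$ in total variation.*

For $d=3$, the values of $F$ and $\mathcal O$ on discontinuous trajectories may be assigned arbitrarily. Ordinary stability estimates give (5) only for exponentially small $h_i$. Theorem 1 needs no assumption on mixing or Lyapunov exponents, and it applies even when $u_i(T)$ and $u_i^h(T)$ are macroscopically different.

**The two loss identities.** Let $\bar u$ be a fresh input. Let $h$ be an independent perturbation with any law on $\{\|h\|_s\le Q^{-K}\}$. Write $y$ and $y^h$ for the noiseless observations of the solutions from $\bar u$ and $\bar u+h$. Let $\eta\sim\mathcal N(0,\sigma_1^2I)$ be the diffusion noise. For the true force $f$, the ensemble mean and the ensemble denoiser are
$$m_f(\bar u)=\mathbb E[y^h\mid\bar u,f],\qquad D_f(v;\bar u)=\mathbb E[y^h\mid y^h+\eta=v,\ \bar u,\ f].$$
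The symbol $\mathbb E_f$ denotes expectation over everything except the force.

**Corollary 2.** *In the setting of Theorem 1, let $d=2$, $2N+2\le Q$ and $\sigma,\sigma_1\ge e^{-Q/2}$. Let any learner produce a predictor $\Psi$ and a denoiser $D$ from $\mathcal D$. Suppose that $\mathcal O$, $\Psi$ and $D$ take values in the unit ball. Then*
$$\mathbb E_f|\Psi(\bar u)-y|^2=\mathbb E_f|\Psi(\bar u)-m_f(\bar u)|^2+\mathbb E_f|y^h-m_f(\bar u)|^2+e_1(f),$$
$$\mathbb E_f|D(y+\eta;\bar u)-y|^2=\mathbb E_f|(D-D_f)(y^h+\eta;\bar u)|^2+\mathbb E_f|D_f(y^h+\eta;\bar u)-y^h|^2+e_2(f),$$
*where $\mathbb E(e_1^2+e_2^2)\le C/Q$ with an absolute constant $C$.*

The left-hand sides are test losses on the deterministic solver. The second terms on the right do not depend on the learner. Thus, for each learner and most forces, lowering the test loss amounts to approaching the mean or the denoiser of the perturbation ensemble.

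**A flow that realizes the oscillatory toy model.** Toy Model #2 of [1] is the map $\xi\mapsto e^{2\pi ik\xi}$ with large $k$.

**Theorem 3.** *Let $d=2$ and $\nu>0$. There exist a constant $C$, a shear flow $e$, a $C^2$ function $\ell:H\to\mathbb R$ without critical points satisfying $\ell(\xi e)=\xi$, and a multiple $\mathcal O_1:H\to\mathbb C$ of one Fourier coefficient, with the following property.*

*For every large $n$ there is a time $T_n\le Cn^2$, and for every $1\le k\le2^n$ a force $f_k$ on $[0,T_n]$, such that the solution of (1) satisfies*
$$\big|\mathcal O_1u(T_n)-e^{2\pi ik\ell(\bar u)}\big|\le2^{-n}\qquad\text{whenever }\|\bar u\|\le R\text{ and }n\ge n_0(R).\tag{6}$$
*Each $f_k$ has wavenumbers at most $3$ and is bounded by $C$.*

We use the following standard form of the learning with errors problem. Regev [10] and Brakerski et al. [11] relate it to worst-case lattice problems.

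**Assumption (LWE).** Let $q=2^{\lceil(\log_2p)^2\rceil}$, and let $\mathbf s$ be uniform in $\{0,1\}^p$. Consider samples $(\mathbf a,\ \mathbf a\cdot\mathbf s/q+\epsilon\bmod1)$, with $\mathbf a$ uniform in $\{0,\dots,q-1\}^p$ and $\epsilon\sim\mathcal N(0,1/q)$. No algorithm running in time polynomial in $p$ distinguishes them, with non-negligible advantage, from samples whose last entry is uniform and independent.

**Corollary 4.** *Let $d=2$, and fix $\nu\in(0,1]$ and $\sigma>0$. Observe $\mathcal O_1u$ at the final time $T$, projected onto the unit disc.*

*(a) Take the Gaussian inputs of Section 2. Let the force be (4), with fixed $\varepsilon>0$, on $[0,1]$, followed by $f_{2^n}$. Every learner with $N\le\exp(c\sqrt T)$ samples has expected square error at least $1-o(1)$ as $n\to\infty$, which is the error of the constant predictor $0$. Yet there are perturbations of size at most $2^{-2n/3}$ whose ensemble tends, for almost every input and force, to the uniform law on the unit circle.*

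*(b) Take inputs $\xi e$ with $\xi$ uniform in $[0,1]$, and perturb $\xi$ uniformly in $[0,2^{-n/4}]$. Let the force be $f_k$, where $n=p\log_2q$ and $k=\max(1,\sum_j\mathbf s_jq^{j-1})$ is hidden. Then $O(n)$ samples determine $k$ with probability tending to one. Under LWE, no polynomial-time algorithm distinguishes solver data from ensemble data with non-negligible advantage.*

## 4 Theory

This section outlines the mechanisms.

To prove Theorem 1, we move all $N$ inputs and change the one shared force so that the later trajectories stay almost fixed. If this change is small in the Cameron–Martin norm, it is statistically invisible. Trading a variation of the datum for a variation of the noise is the method of Hairer and Mattingly [12]. Two further difficulties arise here.

First, a single force must steer $N$ solutions separately. We let it act briefly at a high wavenumber. It interacts with the small scales of each input and produces a large-scale response. Different inputs have nearly orthogonal small scales, so these responses can be prescribed independently. High–high to low transfer was used for a single linearized solution by Hairer, Punshon-Smith, Rosati and Yi [13].

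Second, the cancellation must have exponential accuracy at polynomial cost. We construct polynomially many functionals whose vanishing forces a linearized solution to decay by a factor $e^{-\Theta}$. This is related to the determining modes of Foias and Prodi [14]. A quadratic weight in time, as in the work of Agmon and Nirenberg [15], removes the need for a spectral gap.

For Theorem 3, a number is stored in the phase of a shear flow. Two triad interactions double the phase, and an unstable Kolmogorov flow [17] restores the amplitude. Alternating doubling and amplification is Kuznetsov's idea for coupled oscillators [18]. We carry it out in the fluid with exponential precision.

## 5 Concluding remarks

The closest earlier result is the denoiser estimate in [1]. It assumes a Lipschitz constraint on the learner and a Lipschitz optimal denoiser. Armegioiu [2] bounds the propagation of one-step errors in generative solvers. Brolly [6] analyzes the loss of variance under mean-square training, and Hassanzadeh et al. [7] study the missing butterfly effect in learned weather models. To our knowledge, no earlier result identifies deterministic Navier–Stokes data with ensemble data for arbitrary learners.

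Lower bounds for operator learning are known for general smoothness classes of operators [3, 4], while [3, 5] give upper bounds for the Navier–Stokes equations. Corollary 4 gives lower bounds for the equations themselves. The difficulty of learning periodic functions is established in [8, 9]. The passage from LWE to one dimension, which we use in Corollary 4(b), is due to [11]. Chaos in forced planar flows has recently been proved [19, 20], and forced three-dimensional flows can compute with particle paths [21]. Our reduction requires the different property (6), a prescribed dependence of the velocity on its initial value.

The results have several limits. They do not show that trained networks are Lipschitz, or that a given optimizer finds $D_f$. The exponent $K$ is large and we have not optimized it. Theorem 1 does not cover steady hidden forces, nor the finite-dimensional input families in the experiments of [1]. Corollary 4(b) treats such a family, but only for designed forces and under LWE.

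---

# Supplementary Information

## 6 Mathematical Derivation

### 6.1 Proof of Theorem 1

Put $L_uw=B(u,w)+B(w,u)=P\operatorname{div}(u\otimes w+w\otimes u)$. Then
$$\|L_uw\|_{\gamma-1}\le C\|u\|_s\|w\|_\gamma\quad(|\gamma|\le s),\qquad L_u^*\varphi=-P[(\nabla\varphi+\nabla\varphi^{T})u].\tag{7}$$
Throughout this subsection,
$$R=Q^3,\qquad\Theta=Q^{14},\qquad t_1=c_0\nu R^{-2},$$
with $c_0$ small. Exponents denoted by $C$ depend only on $d,a,r$.

If $\|\bar u\|_s\le2R$ and $\|f\|_{L^\infty H^s}\le4R$, the usual contraction argument gives a solution on $[0,2t_1]$ with $\|u\|_s\le5R$. It depends smoothly on the datum and the force, with Lipschitz constant $C$, and $\|\partial_tu\|_{s-2}\le CR^2$. Let $D_{t',t}$ be the propagator of
$$\partial_tw+\nu Aw+L_uw=0.\tag{8}$$
On this interval it is bounded by $2$ on $H^\gamma$ for $|\gamma|\le s$, and it is Lipschitz in $u\in L^\infty H^s$ with constant $C$.

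We state the two ingredients first and prove them after the theorem.

**Lemma 5.** *There is a Fourier projection $\Pi$ onto the span $E$ of the modes with $|k|<J$, where $J\le Q^C$, with the following property. To each $u\in C([0,t_1];H^s)$ of norm at most $5R$ one can assign a linear map $\mathcal P_u:H\to E$ such that:*

1. *$\mathcal P_u$ is the identity on $E$, and $\|\mathcal P_uv\|\le Q^C\|v\|_{-s-7/4}$;*
2. *$u\mapsto\mathcal P_u$ is $Q^C$-Lipschitz in operator norm;*
3. *if $\mathcal P_uv=0$, then $\|D_{0,t_1}v\|\le2e^{-\Theta}\|v\|$.*

Let $\Pi_M$ project onto the span $E_M$ of the modes with $M\le|k|<2M$. Superscripts such as $\varphi^{\le\Lambda}$ denote frequency truncations.

**Lemma 6.** *Let $M\ge Q^{10}$ and $\Lambda=M^{1/10}$. With probability at least $1-Q^{-2}$, all inputs satisfy $\|\bar u_i\|_s\le R$, and for all $\varphi_1,\dots,\varphi_N\in H^{s+7/4}$,*
$$\Big\|\Pi_M\sum_iL^*_{\bar u_i}\varphi_i\Big\|\ge M^{d/2-a}\Big[c\Big(\sum_i\|\varphi_i^{\le\Lambda}\|^2\Big)^{1/2}-\frac{CR}{\Lambda}\sum_i\|\varphi_i\|_{s+7/4}\Big].$$

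**Proof of Theorem 1.** Let $M=Q^{K_1}$, with $K_1$ chosen below, and put $\tau=M^{-a}$ and $t_*=\tau+t_1$. We take $K\ge aK_1$. Fix inputs as in Lemma 6, and fix the perturbations. For $\mu\in[0,1]$, let $u_i^\mu$ be the solution from $\bar u_i+\mu h_i$. In Steps 1 and 2 we assume $\|\zeta\|_{L^\infty H^s}\le3R$.

*Step 1: one force controls all samples.* Fix $\beta\in C_c^\infty(0,1)$ with integral one. For $G\in E_M$ set
$$U(t)=\tau^{-1}\beta(t/\tau)G,\qquad g[G]=(\partial_t+\nu A)U.$$
The variation of $u_i^\mu$ caused by the force variation $g[G]$ is $U+v$. Here $v$ solves (8) with source $-L_{u_i^\mu}U$ and zero datum. At time $\tau$ the variation therefore equals $-\mathcal K_iG$, where
$$\mathcal K_iG=\tau^{-1}\int_0^\tau\beta(t/\tau)\,D_{t,\tau}L_{u_i^\mu(t)}G\,dt.$$
For $t\le\tau$ we have $\|u_i^\mu(t)-\bar u_i\|_{L^\infty}\le Q^C\tau$. By (8), the operator $D_{t,\tau}-I$ has norm at most $Q^C\tau$ from $H^{-1}$ to $H^{-3}$. Hence
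$$\|\mathcal K_iG-L_{\bar u_i}G\|_{-3}\le Q^CM^{-a}\|G\|.\tag{9}$$

Let $\mathcal P_i$ be the map of Lemma 5 for $u_i^\mu$ on $[\tau,t_*]$. Define
$$\mathcal A:E_M\to E^N,\qquad\mathcal AG=(\mathcal P_i\mathcal K_iG)_{i\le N}.$$
For $p\in E^N$ put $\varphi_i=\mathcal P_i^*p_i$. Lemma 5 gives $\Pi\varphi_i=p_i$ and $\|\varphi_i\|_{s+7/4}\le Q^C\|p_i\|$. If $\Lambda\ge J$, then Lemma 6 and (9) yield
$$\|\mathcal A^*p\|\ge M^{d/2-a}\big(c-Q^CM^{-1/10}-Q^CM^{-d/2}\big)\|p\|.$$
The exponents of $Q$ here do not depend on $K_1$. We fix $K_1$ so large that $\Lambda\ge J$, $\tau\le t_1$ and
$$\|\mathcal A^*p\|\ge\tfrac c2M^{d/2-a}\|p\|.\tag{10}$$

*Step 2: cancelling the perturbations.* Define
$$\varrho=(\mathcal P_iD_{0,\tau}h_i)_{i\le N},\qquad G=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}\varrho,\qquad V=g[G],$$
where each propagator is taken along its own solution.

The norm of $\mathcal A$ and its Lipschitz constant in $\zeta\in L^\infty H^s$ are at most $M^C$. By (10), the same holds for $(\mathcal A\mathcal A^*)^{-1}$. The corresponding bounds for $\varrho$ are $M^CQ^{-K}$. Assumption (3) gives $\|g[G]\|_{\rm CM}\le M^C\|G\|$. Thus $V$, as a map into the Cameron–Martin space, satisfies
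$$\sup\|V\|_{\rm CM}+\operatorname{Lip}_\zeta(V)\le M^CQ^{-K}.\tag{11}$$

Now vary $\mu$ at unit speed and vary the force in the direction $V$. The combined variation of the $i$th solution at time $\tau$ is $v_i=D_{0,\tau}h_i-\mathcal K_iG$. By construction $\mathcal P_iv_i=0$, and $\|v_i\|\le1$ if $K$ is large. Since $V$ vanishes after time $\tau$, Lemma 5 gives
$$\|(\partial_\mu+\partial_V)u_i^\mu(t_*)\|\le2e^{-\Theta}.\tag{12}$$

*Step 3: the later evolution.* Let $\mathcal S(f)\subset(H^s)^N$ consist of those states at time $t_*$ whose strong solutions exist up to time $T$ and each satisfy
$$\int_{t_*}^T\|u\|_1^{4/(4-d)}\,dt<Q^{10}.$$
This condition is open in the states and the force. By Ladyzhenskaya's inequality, the difference $w$ of two such solutions satisfies
$$\tfrac{d}{dt}\|w\|^2\le C\nu^{-3}\|u\|_1^{4/(4-d)}\|w\|^2.$$
So $F$, viewed as a function of the states in $\mathcal S(f)$, is $e^{\Theta/2}$-Lipschitz for the norm of $H^N$.

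Extend it by McShane's formula to a function $\tilde F:H^N\to[0,1]$ with the same constant. The infimum in that formula can be restricted to a fixed countable dense set, so $\tilde F$ is measurable in $f$. It depends on $f$ only through $f|_{[t_*,T]}$.

For $d=2$ and $\|\zeta\|_{L^\infty H^s}\le3R$, the energy inequality gives $\int_0^T\|u_i^\mu\|_1^2\,dt\le CQ^9$, so $\tilde F=F$ on our solutions. For $d=3$, replacing $F$ by $\tilde F$ at $\mu=0$ and $\mu=1$ costs at most $\epsilon_3$ after averaging over the inputs and perturbations.

*Step 4: integration by parts.* Let $\chi$ be a $1$-Lipschitz function of $\|\zeta\|_{L^\infty H^s}$ with values in $[0,1]$, equal to one below $R$ and zero above $2R$. By (2), $\mathbb P(\chi\ne1)\le Q^{-2}$.

Choose a Cameron–Martin orthonormal basis $(g_j)$ of $g[E_M]$. It has at most $CM^d$ elements. We can write $\zeta=\zeta^\perp+\sum_j\theta_jg_j$, where the $\theta_j$ are independent standard normal variables, independent of $\zeta^\perp$. Moreover $\|g_j\|_{L^\infty H^s}\le C\,\mathbb E\|\zeta\|_{L^\infty H^s}\le CQ$.

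Write $V=\sum_jV_jg_j$ and $I(\mu)=\mathbb E[\chi\tilde F(u^\mu(t_*))]$. For fixed $\zeta^\perp$, the integrand is Lipschitz in $(\mu,\theta)$. Finite-dimensional Gaussian integration by parts gives, for almost every $\mu$,
$$I'(\mu)=\mathbb E\big[\chi\,(\partial_\mu+\partial_V)\tilde F\big]-\mathbb E\Big[\tilde F\sum_j\big(\theta_j\chi V_j-\partial_{\theta_j}(\chi V_j)\big)\Big].$$
By (12) and (11),
$$|I'(\mu)|\le2Ne^{-\Theta/2}+M^CQ^{-K}.$$
We fix $K$ so that this is at most $Q^{-2}$. Integrating in $\mu$ and adding the exceptional events proves (5).

Finally, the probability that $\mathcal D$ lies in a given Borel set, conditional on the inputs and trajectories, is a $\sqrt NQ/\sigma$-Lipschitz function of the trajectories. Applying (5) to this function gives the total variation bound. ∎

**Proof of Lemma 5.** Put
$$b=2\Theta/t_1^2,\qquad\Phi(t)=b(t_1t-t^2/2),\qquad J^2=2bt_1/\nu.$$
Then $\Phi(0)=0$ and $\Phi(t_1)=\Theta$. The function $\nu|k|^2t-\Phi(t)$ has second derivative $b$. Its minimum on $[0,t_1]$ is at $t_k=\max(0,\,t_1-\nu|k|^2/b)$. Define a right inverse of $\partial_t+\nu A$ by
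$$(\mathcal GY)_k(t)=\int_{t_k}^te^{-\nu|k|^2(t-t')}Y_k(t')\,dt'.$$
For $t'$ between $t_k$ and $t$, convexity gives
$$e^{\Phi(t)-\Phi(t')-\nu|k|^2(t-t')}\le e^{-b(t-t')^2/2}.\tag{13}$$
If $|k|\ge J$, then $t_k=0$ and the left side is also at most $e^{-\nu|k|^2(t-t')/2}$. The weighted kernel therefore has norm at most
$$Je^{-b(t-t')^2/2}+C(\nu|t-t'|)^{-1/2}$$
from $H^{\gamma-1}$ to $H^\gamma$. Its integral in either variable is at most $C\sqrt{t_1/\nu}$.

Equip $L^p(0,t_1;H^\gamma)$ with the weight $e^\Phi$, where $p\in\{1,\infty\}$ and $|\gamma|\le s$. By (7) and the choice of $t_1$, the operator $\mathcal GL_u$ has norm at most $1/2$ on these spaces. For $v'\in E^\perp$ define
$$w=(I+\mathcal GL_u)^{-1}e^{-\nu tA}v',\qquad\mathcal R_uv'=\Pi w(0).$$
Then $w$ solves (8) and $(I-\Pi)w(0)=v'$. The choice $p=\infty$, $\gamma=0$ gives $e^\Theta\|w(t_1)\|\le2\|v'\|$.

Next,
$$e^{\Phi(t)}\|e^{-\nu tA}v'\|_{-s}\le C(\nu t)^{-7/8}\|v'\|_{-s-7/4},$$
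which is integrable in $t$. We have $\Pi w(0)=-\Pi(\mathcal GL_uw)(0)$. So (13) and the choice $p=1$, $\gamma=-s$ give
$$\|\mathcal R_uv'\|\le J^{s+1}\int_0^{t_1}e^\Phi\|L_uw\|_{-s-1}\,dt\le Q^C\|v'\|_{-s-7/4}.$$
The resolvent identity gives the corresponding Lipschitz bound in $u$.

Set $\mathcal P_u=\Pi-\mathcal R_u(I-\Pi)$. Properties 1 and 2 follow. If $\mathcal P_uv=0$, then $v=w(0)$ for $v'=(I-\Pi)v$, which proves property 3. ∎

**Proof of Lemma 6.** By Chebyshev's inequality, outside an event of probability $CN/R^2$,
$$\|\bar u_i\|_s\le R,\qquad\|\bar u_i^{\ge M/2}\|\le RM^{d/2-a}\qquad(i\le N).\tag{14}$$

Put $X_i=\bar u_i-\bar m$. On $N$-tuples of fields with frequencies at most $\Lambda$, consider the quadratic form
$$\Gamma(\varphi)=\Big\|\Pi_M\sum_iL^*_{X_i}\varphi_i\Big\|^2.$$
Let $S_{ij}$ be the $j$th Fourier coefficient of $\nabla\varphi_i+\nabla\varphi_i^T$, and let $P_l$ project onto $l^\perp$. By independence and (7), $\mathbb E\Gamma(\varphi)$ is a fixed positive multiple of
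$$\sum_{i,j}\ \sum_{M\le|l|<2M}|l-j|^{-2a}\,\|P_lS_{ij}P_{l-j}\|_{\rm HS}^2.$$
Here $P_{l-j}=P_l+O(\Lambda/M)$. If a symmetric matrix $S$ satisfies $P_\theta SP_\theta=0$ for every direction $\theta$, then $v\cdot Sv=0$ for all real $v$, so $S=0$. Comparing the sum over $l$ with an integral, and using $\operatorname{div}\varphi_i=0$, we obtain
$$\mathbb E\Gamma(\varphi)\ge cM^{d-2a}\sum_{i,j}|S_{ij}|^2\ge cM^{d-2a}\sum_i\|\varphi_i\|^2.$$

In the trigonometric basis, each matrix entry of $\Gamma$ is a quadratic form in standard normal variables. That form has rank $O(M^d)$ and norm $O(\Lambda^2M^{-2a})$, so its variance is $O(\Lambda^4M^{d-4a})$. There are $O(N^2\Lambda^{2d})$ entries. Applying Chebyshev's inequality to the Hilbert–Schmidt norm of $\Gamma-\mathbb E\Gamma$, we get
$$\Gamma(\varphi)\ge\tfrac c2M^{d-2a}\sum_i\|\varphi_i\|^2$$
outside an event of probability $CN^2\Lambda^{2d+4}M^{-d}\le CN^2/M$.

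For general $\varphi_i$, apply this bound to $\varphi_i^{\le\Lambda}$. Three terms remain for each $i$. We estimate them by (7) and (14), omitting the common factor $C\|\varphi_i\|_{s+7/4}$.

- The product of $\bar m$ with $\varphi_i^{\le\Lambda}$ involves only $\bar m^{\ge M/2}$. It contributes at most $M^{-a}$.
- The product of $\bar u_i^{\ge M/2}$ with $\varphi_i^{>\Lambda}$ contributes at most $R\Lambda^{-1}M^{d/2-a}$, because $s+7/4>2+d/2$.
- The product of $\bar u_i^{<M/2}$ with $\varphi_i^{>\Lambda}$ involves only $\varphi_i^{\ge M/2}$. It contributes at most $RM^{-s-3/4}=RM^{d/2-a-1/2}$.

The triangle inequality completes the proof. ∎

### 6.2 Proof of Corollary 2

Regard the test input as sample $N+1$. Average either loss over the label noise, the diffusion noise and the randomness of the learner, and divide by $4$. This gives a function $F$ of the inputs and trajectories with values in $[0,1]$. Because of the Gaussian averaging, its Lipschitz constant in the trajectories is at most $CQ^2e^{Q/2}$.

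Let $F_0(f)$ be its conditional expectation given $f$. Let $F_1(f)$ be the same expectation when only the test input is perturbed. Apply Theorem 1 to the product of two copies of $F$, using $2N+2$ independent inputs and the same force. It shows that $\mathbb E[F_0F_1]$ and $\mathbb E[F_1^2]$ are both within $1/Q$ of $\mathbb E[F_0^2]$. Hence $\mathbb E(F_0-F_1)^2\le3/Q$.

Given $f$, the trained model is independent of $(\bar u,h,\eta)$. The orthogonality property of conditional expectation now splits $4F_1(f)$ into the two stated terms. ∎

### 6.3 Proof of Theorem 3

From here on $d=2$, and constants may depend on $\nu$. We call a force *admissible* if it has wavenumbers at most $3$ and obeys a bound depending only on $\nu$. We use the following notation.

- $E_1$ is the span of the modes with $|k|=1$, and $\Pi_1$ is its projection. We have $B(v,v)=0$ on $E_1$.
- $H_e$ is the subspace of fields that are $\pi$-periodic in $x_2$.
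- $\operatorname{sh}(z)$ is the shear flow with vorticity $ze^{ix_1}+\bar ze^{-ix_1}$.
- $S_t^0$ is the unforced solution map.

The construction combines three operations. The first is the leading term of the Foias–Saut expansion [16].

**Lemma 7 (Free decay).** *There is a $C^2$ map $W:H\to E_1$, bounded with its first two derivatives on bounded sets, such that*
$$S_t^0u=e^{-\nu t}W(u)+O(e^{-2\nu t})$$
*on bounded sets. On bounded subsets of $H_e$ the error is $O(e^{-4\nu t})$. The map $W$ is the identity on $E_1$, and $DW(u)$ is onto for every $u$.*

Write $\omega_1(u)$ and $\omega_2(u)$ for the vorticity coefficients of $W(u)$ at $(1,0)$ and $(0,1)$. Note that $\omega_2=0$ on $H_e$.

**Lemma 8 (Amplification).** *There is a smooth map $\mathcal U:\mathbb C\to H_e$ with bounded range, such that $\mathcal U(e^{i\theta}z)$ is the translate of $\mathcal U(z)$ by $\theta$ in $x_1$. The function $\rho=\omega_1\circ\mathcal U$ has nonzero derivative at $0$.*

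*Let $G\ge1$ and $\varepsilon\in(0,1/2)$. For any duration of at least $C_R\log(G/\varepsilon)$, one admissible force takes every $u$ with $\|u\|\le R$ and $G|\omega_1(u)|\le R$ to within $\varepsilon$ of $\mathcal U(G\omega_1(u))$.*

**Lemma 9 (Squaring).** *There is $\kappa\ne0$ with the following property. For $\delta\in(0,1)$, there is an admissible force of duration $1+\nu^{-1}\log(1/\delta)$ whose solution map $S$ satisfies*
$$\omega_2(Su)=\kappa\delta^5\big(\omega_1(u)^2+O(\delta)\big)$$
*on bounded subsets of $H_e$. The map $\omega_2\circ S$ is Lipschitz on bounded subsets of $H$, uniformly in $\delta$.*

**Proof of Theorem 3.**

*Step 1: one round.* Exchanging the two coordinates is a symmetry of (1) that turns $\omega_2$ into $-\omega_1$. A *round* consists of the force of Lemma 9, followed by the force of Lemma 8 in exchanged coordinates. For the latter we take $G=c_1/(|\kappa|\delta^5)$ and $\varepsilon=\delta^6$, with $c_1>0$ chosen below.

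A round lasts $O(\log(1/\delta))$. For bounded $z$, it takes a state within $\delta^6$ of $\mathcal U(z)$ to a state within $\delta^6$ of $\mathcal U(z')$ in the exchanged coordinates, where
$$z'=\psi(z)+O(\delta),\qquad\psi(z)=-c_1\frac{\kappa}{|\kappa|}\rho(z)^2.\tag{15}$$
Indeed, the initial error contributes only $O(G\delta^6)=O(\delta)$ to $z'$.

*Step 2: the planar map.* We have $\rho(e^{i\theta}z)=e^{i\theta}\rho(z)$. The slope of $\log|\rho|$ as a function of $\log|z|$ tends to $1$ as $z\to0$. Since $\rho$ is bounded, this slope equals $1/4$ at some radius $r_0$ with $\rho(r_0)\ne0$. Choose $c_1=r_0/|\rho(r_0)|^2$.

Near the circle $|z|=r_0$, write $z=r_0e^{v+i\theta}$. Then $\psi$ takes the form
$$(v,\theta)\mapsto\big(g(v),\ 2\theta+\vartheta(v)\big),\qquad g(0)=0,\quad g'(0)=\tfrac12.$$
On a thin annulus where $|g'|\le2/3$, the circle-valued function
$$\tilde\theta=\theta+\sum_{j\ge0}2^{-j-1}\vartheta(g^j(v))$$
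is $C^2$ and satisfies $\tilde\theta\circ\psi=2\tilde\theta$. Let $z_*$ be the point of the circle where $\tilde\theta=0$. Then, on the annulus,
$$\psi^j(z)=z_*\exp\big(i2^j\tilde\theta(z)\big)+O\big((2/3)^j\big).\tag{16}$$
Define $\ell(u)=D\tilde\theta(z_*)[\omega_1(u)]$ and $e=\operatorname{sh}(iz_*)$. By Lemma 7, $\ell$ has no critical points and $\ell(\xi e)=\xi$.

*Step 3: loading the input.* Put $\varepsilon_0=2\pi k2^{-4n}$. Let the flow decay freely for the time $t_0$ defined by $e^{-\nu(t_0+1)}=\varepsilon_0$. Then apply, for unit time, the constant force in $E_1$ that takes $0$ to $\operatorname{sh}(z_*)$. Equation (1) is linear on $E_1$, so Lemma 7 shows that the resulting state is
$$\operatorname{sh}(z_*)+\varepsilon_0W(\bar u)+O_R(\varepsilon_0^2).$$
Let $\delta=e^{-C_1n}$, and apply Lemma 8 with $G=1$ and $\varepsilon=\delta^6$. Choose its duration so that the total time so far is $O(n)$ and independent of $k$. The state is now within $\delta^6$ of $\mathcal U(z_0)$, where
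$$z_0=z_*+\varepsilon_0\omega_1(\bar u)+O_R(\varepsilon_0^2),\qquad\tilde\theta(z_0)=\varepsilon_0\ell(\bar u)+O_R(\varepsilon_0^2).$$

*Step 4: iteration.* Run $4n$ rounds. This takes time $O(n^2)$ and restores the original coordinates. The errors in (15) accumulate to at most $C^{4n}\delta$, which is below $2^{-2n}$ for large $C_1$. Also $2^{4n}\varepsilon_0^2=O(2^{-2n})$. By (16),$$z_{4n}=z_*e^{2\pi ik\ell(\bar u)}+O_R(2^{-2n}).$$
Since $\rho(z_*)\ne0$, the $(1,0)$ vorticity coefficient of $S_t^0\mathcal U(z_*)$ is nonzero for some fixed $t$. Append this period of free decay, and let $\mathcal O_1$ be that Fourier coefficient, normalized to equal one at $S_t^0\mathcal U(z_*)$. Translation symmetry gives (6). ∎

**Proof of Lemma 7.** Write $S_t^0u=p+p^\perp$ with $p\in E_1$. The energy inequality gives $\|S_t^0u\|\le e^{-\nu t}\|u\|$. Since $B(p,p)=0$,
$$\tfrac12\tfrac d{dt}\|p^\perp\|^2\le(-\lambda_2\nu+Ce^{-\nu t})\|p^\perp\|^2,$$
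with $\lambda_2=2$ in general and $\lambda_2=4$ on $H_e$. Hence $p^\perp=O(e^{-\lambda_2\nu t})$ and $p'+\nu p=O(e^{-(1+\lambda_2)\nu t})$. Both expansions follow, with
$$W(u)=\Pi_1u-\int_0^\infty e^{\nu t}\,\Pi_1B(S_t^0u,S_t^0u)\,dt.$$
The bilinear map $\Pi_1B$ is bounded on $H\times H$. The first two variations of $S_t^0u$ are $O(e^{-2\nu t/3})$ by the usual energy estimates. Therefore $W$ is $C^2$, and $DW(0)=\Pi_1$.

Finally, $DW(u)=e^{\nu t}DW(S_t^0u)\,DS_t^0(u)$. The operator $DW(S_t^0u)$ is onto for large $t$. The operator $DS_t^0(u)$ has dense range, by backward uniqueness for the adjoint equation. Since $E_1$ is finite dimensional, $DW(u)$ is onto. ∎

**Proof of Lemma 8.**

*The spectrum of a Kolmogorov flow.* Linearize (1) around $(\alpha(t)\sin2x_2,0)$. With $\beta_k=1-4/|k|^2$ and $k^\pm=k\pm(0,2)$, the vorticity coefficients satisfy
$$w_k'=-\nu|k|^2w_k+\tfrac{\alpha k_1}2\big(\beta_{k^+}w_{k^+}-\beta_{k^-}w_{k^-}\big).\tag{17}$$
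This system splits according to $k_1$ and the parity of $k_2$. In each class the coupling terms conserve $\mathcal Q=\sum_k\beta_k|w_k|^2$. Take $\alpha=5\nu$, and call this steady flow $U$.

- For $k_1=0$, (17) is the heat equation.
- For $|k_1|\ge2$, we have $\beta_k>0$ except at $(\pm2,0)$. An eigenvector whose eigenvalue has nonnegative real part must be supported there. But those modes have eigenvalue $-4\nu$.
- For $k_1=1$, index the modes by $j=k_2$ and use the variables $|\beta_j|^{1/2}w_j$. The coupling between $j$ and $j+2$ has modulus $\frac\alpha2|\beta_j\beta_{j+2}|^{1/2}$. It is skew when the two signs agree and symmetric otherwise. The case $k_1=-1$ is the complex conjugate.

For odd $j$, the only symmetric couplings join $1$ to $3$ and $-1$ to $-3$. Their square is $\frac{15}4\nu^2$, which is less than the product $2\nu\cdot10\nu$ of the two dampings. So this class is stable.

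For even $j$, we have $\beta_0=-3$, $\beta_{\pm2}=1/5$ and $\beta_{\pm4}=13/17$. Eliminating the modes $j\ne0$, we find that $\lambda\ge0$ is an eigenvalue if
$$\lambda+\nu=\frac{\frac{15}2\nu^2}{\lambda+5\nu+\frac{65}{68}\nu^2r(\lambda)}.$$
Here $r(\lambda)$ is a diagonal resolvent entry of the block $j\ge4$, so $0\le r(\lambda)\le1/(17\nu)$. The right side exceeds the left at $\lambda=0$ and tends to zero at infinity. Hence there is an eigenvalue $\lambda>0$.

In this class, for any function $\alpha(t)$,
$$\tfrac d{dt}\big(e^{2\nu t}\mathcal Q\big)=-2\nu e^{2\nu t}\sum_jj^2\beta_j|w_j|^2\le0.\tag{18}$$
Letting $t\to-\infty$ shows that $\mathcal Q\le0$ on the spectral subspace with real parts greater than $-\nu$. Since $\mathcal Q$ is positive definite on $\{w_0=0\}$, that subspace is one-dimensional. The pure mode $j=0$ is not an eigenvector. So (18) also excludes eigenvalues with real part $-\nu$, and shows that $\mathcal Q<0$ on the unstable eigenvector.

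Thus $U$ has an unstable plane, with a single real growth rate $\lambda$ and spectral projection $\pi$, and the rest of its spectrum is stable. This plane lies in $H_e$. By (18), a solution in the even class with $\mathcal Q<0$ at some time satisfies
$$\liminf_{t\to\infty}e^{\nu t}|w_0(t)|>0.\tag{19}$$

*The nonlinear limit.* Let $S_t^U$ be the flow of $u-U$ under the force $4\nu U$, and let $e^{t\mathcal L}$ be its linearization. Duhamel's formula shows that, on the ball $\|w\|\le ce^{-\lambda t}$, the map $S_t^U$ is $Ce^{\lambda t}$-Lipschitz and
$$\|S_t^Uw-e^{t\mathcal L}w\|\le C(e^{\lambda t}\|w\|)^2.$$
Consequently the maps $v\mapsto S_t^U(e^{-\lambda t}v)$ are uniformly Lipschitz on bounded sets. On the unstable plane they converge, at rate $e^{-\lambda t}$, to the standard smooth parametrization $\mathcal U_0$ of the unstable manifold. It satisfies $\mathcal U_0(v)=v+O(\|v\|^2)$, and its range is bounded because the flow has an absorbing ball.

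Apply the linear approximation up to time $t/2$ and the Lipschitz bound afterwards. For bounded $\pi v$ and $\|v\|\le e^{\lambda t/8}$, this gives
$$\|S_t^U(e^{-\lambda t}v)-\mathcal U_0(\pi v)\|\le C(1+\|v\|)^2e^{-\lambda t/2}.\tag{20}$$

*The amplifying force.* Let $\Xi$ be the time-one map for the force that produces the solution $tU$. By (19) and translation symmetry, $z\mapsto\pi D\Xi(0)\operatorname{sh}(z)$ is an isomorphism onto the unstable plane. Define
$$\mathcal U(z)=U+\mathcal U_0\big(\pi D\Xi(0)\operatorname{sh}(z)\big).$$
Applying (19) along the unforced solution $e^{-4\nu t}U$ shows that $\rho$ has nonzero derivative at $0$.

Now let $u$ decay freely for time $t$, apply $\Xi$, and hold the force $4\nu U$ for time $t'$, where $\lambda t'-\nu t=\log G$. Before the last stage, the state is $U+e^{-\lambda t'}v$ with
$$v=G\,D\Xi(0)W(u)+O(Ge^{-\nu t}).$$
The map $\pi D\Xi(0)$ vanishes on modes with $k_1=0$. By (20), the final state is therefore
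$$\mathcal U(G\omega_1(u))+O\big(Ge^{-\nu t}+G^2e^{-\lambda t'/2}\big).$$
The error is below $\varepsilon$ once $t+1+t'\ge C_R\log(G/\varepsilon)$. ∎

**Proof of Lemma 9.** Let $v$ be the field with vorticity $2\cos(x_2-2x_1)$. Let $Y(u,\varepsilon)$ be the value of $\omega_2$ after the force $\varepsilon v$ has acted on $u$ for unit time. This function is $C^2$, and $Y(u,0)=0$ on $H_e$.

To find $\partial_\varepsilon Y(\operatorname{sh}(z),0)$, linearize around $e^{-\nu t}\operatorname{sh}(z)$. The index $k_2$ is conserved, and in the class $k_2=1$ the source acts only at $(-2,1)$. Up to a common sign, the shear transfers mode $k$ to $k+(1,0)$ with coefficient $ze^{-\nu t}(1-|k|^{-2})$. The transfer to $k-(1,0)$ has the same form with $-\bar z$ in place of $z$.

These couplings are bounded and integrable in time, so the Duhamel series converges with the weight $e^{\nu t}$. The only path of length at most two that reaches $(0,1)$ is
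$$(-2,1)\to(-1,1)\to(0,1).$$
It contributes $\frac45\cdot\frac12z^2$ times a positive convergent integral. Hence
$$\partial_\varepsilon Y(\operatorname{sh}(z),0)=\kappa z^2+O(|z|^3),\qquad\kappa\ne0.$$

By Lemma 7, free decay for time $\nu^{-1}\log(1/\delta)$ takes $u\in H_e$ to $\operatorname{sh}(\delta\omega_1(u))+O(\delta^4)$. Following it with the force $\delta^3v$ for unit time gives the stated expansion. The Lipschitz bound holds because $S_t^0$ is Lipschitz on bounded sets, uniformly in $t$. ∎

### 6.4 Proof of Corollary 4

**(a)** Put $Q=2^{n/(2K)}$ and $T=1+T_n$. Then (2) and (3) hold for large $n$. Take
$$h=2^{-2n/3}\mu\,g/\|g\|_s,$$
where $\mu$ is uniform on $[0,1]$ and $g\sim\mathcal N(0,A^{-a})$.

The function $\bar\ell(\bar u)=\ell(u(1))$ is $C^2$. Its derivative is nowhere zero, since $\ell$ has no critical points and the linearized solution map has dense range. Hence $\gamma=D\bar\ell(\bar u)[g/\|g\|_s]$ is nonzero almost surely. Taylor's formula gives
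$$2^n\bar\ell(\bar u+h)=2^n\bar\ell(\bar u)+2^{n/3}\mu\gamma+O(2^{-n/3}).$$
Modulo one, this converges in law to the uniform distribution. By (6), the ensemble converges to the uniform law on the circle, and its expected variance tends to one.

Projecting a predictor onto the unit disc cannot increase its error. Corollary 2 therefore gives the lower bound $1-o(1)$ whenever $2N+2\le Q$. Since $T=O(n^2)$, this covers $N\le\exp(c\sqrt T)$.

**(b)** By (6), the labels are $y_j=e^{2\pi ik\xi_j}+\sigma Z_j+O(2^{-n})$. For each integer $k'$, the statistic
$$N^{-1}\operatorname{Re}\sum_jy_je^{-2\pi ik'\xi_j}$$
has mean $\mathbf 1_{k'=k}+O(2^{-n})$. It deviates from its mean by more than $1/4$ with probability at most $2e^{-cN}$. A union bound over $k'\le2^n$ shows that its maximizer is $k$, with probability tending to one, once $N\ge Cn$.

For the hardness statement, transform each challenge sample $(\mathbf a,b)$ of LWE into
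$$\xi=\sum_{j=1}^p\mathbf a_jq^{-j}+q^{-p}\mu,\qquad y=e^{2\pi ib}+\sigma Z,$$
with fresh uniform $\mu\in[0,1]$ and fresh standard normal $Z$. This can be done in polynomial time to as many digits as the algorithm reads. The input $\xi$ is uniform on $[0,1]$. Modulo one, $q^{j-1}\xi$ differs from $\mathbf a_j/q$ by at most $1/q$. Thus, if $\mathbf s\ne0$,
$$k\xi=\mathbf a\cdot\mathbf s/q+O(p/q)\pmod1.$$

If the challenge consists of LWE samples, the transformed data are within
$$CN\big(p/q+q^{-1/2}+2^{-n}\big)/\sigma+2^{-p}$$
of the solver data in total variation.

If the challenge is uniform, the transformed labels have independent uniform phases. Except with probability $O(2^{-p/2})$ we have $k\ge2^{n/2}$. In that case, perturbing $\xi$ uniformly in $[0,2^{-n/4}]$ makes its phase uniform up to $2^{-n/4}$ in total variation. So the transformed data are within $N2^{-n/4}+CN2^{-n}/\sigma+O(2^{-p/2})$ of the ensemble data.

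For polynomial $N$ all these errors are negligible. A polynomial-time distinguisher between solver data and ensemble data would therefore contradict LWE. ∎
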